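# THE GAUSSIAN IS NOT TO BLAME: GHOST MODES OF ORDER-PRESERVING, TRANSLATION-INVARIANT FILTERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gaussian convolution never adds a mode to a function on the line, but it can in two or more dimensions. We ask whether another way of smoothing, possibly nonlinear and nonlocal, does better. We consider all filters that commute with translations, preserve order, fix constants, and are continuous under locally uniform convergence. In dimension $n\ge2$, we prove that every such filter that conserves mass, other than a translation, turns suitable functions with one mode into functions with arbitrarily many modes, of persistence bounded away from zero. The proof uses a Kakeya-type covering by lines. In dimension $n\ge3$, we also treat filters that do not conserve mass. If such a filter multiplies neither maxima nor minima in this way, then, up to a translation, it fixes every function without local extrema and changes other functions appreciably only on narrow peaks and in narrow pits. Among second-order parabolic equations that generate such filters, this leaves only curvature motions in the plane and uniform transport in higher dimensions.

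Keywords: Scale space, nonlinear diffusion, comparison principle, modes, persistence, Kakeya sets, curvature flow.

## 1. INTRODUCTION

We smooth a density or an image in the hope of making it simpler. The theory of *scale space* turns this hope into a requirement: structure seen at a coarse scale should not be an artifact of the smoothing [19, 26]. On the line, Gaussian convolution meets the requirement in its most literal form, since it never increases the number of modes [3, 25].

In higher dimensions it does not. Lifshitz and Pizer join two summits by a narrow ridge, which diffusion wears down faster than the summits [20]. Lindeberg points out that the example defeats other convolution kernels as well [21], and Damon classifies the generic creation events [8]. Edelsbrunner, Fasy, and Rote show that the extra, or *ghost*, modes of a sum of Gaussian kernels become more numerous and more resilient as the dimension grows, and they ask how persistent such modes are [10]. See [2, 22] for later bounds on the number of modes, and [6] for the decay of persistence when a fixed function diffuses.

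These examples are one reason to look for nonlinear substitutes. Alvarez, Guichard, Lions, and Morel base their axiomatic treatment of these on the preservation of order [1]. In the plane, moving all contours by their curvature never splits a summit [15]. In space, mean curvature flow does split summits [16], and other flows have been proposed in its place [5, 23]. Operators that delete small components of level sets create no extrema in any dimension [4, 24], but they do not smooth the contours that remain. To our knowledge, it was not known whether these difficulties belong to the particular methods or to smoothing itself.

We show that they are unavoidable for all *filters*, by which we mean operators that commute with translations, preserve order, fix constants, and are continuous under locally uniform convergence. We assume neither linearity, nor isotropy, nor a differential equation. Define the *ghost persistence* of a filter as the supremum of the persistence at which it can make arbitrarily many maxima out of one maximum, or arbitrarily many minima out of one minimum. Our results are as follows.

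- For $n\ge2$, the ghost persistence of a mass-conserving filter is within universal constant factors of its distance from the translations. Unless it is a translation, it creates maxima.
- For $n=2$, a filter with zero ghost persistence moves each contour that is the graph of a uniformly continuous function without regard to its value or to the rest of the image.
- For $n\ge3$, a filter with zero ghost persistence acts, up to a translation, appreciably only on narrow peaks and pits. It cannot remove a single wrinkle from an image without local extrema.

Our starting point is the ridge of [20]. We show that a filter with small ghost persistence must carry thin straight ridges to parallel ridges, and we then study how these lines intersect. For mass-conserving filters, we also use an observation of Crandall and Tartar [7] and a covering theorem of Davies [9]. The use of a Kakeya-type set to rule out an operator goes back to Fefferman [13].

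**Outline.** Section 2 defines filters and their ghost persistence. Section 3 proves the three results and applies them to evolution equations. Section 4 discusses limitations and open questions.

## 2. BACKGROUND

We need a class of operators and a class of functions on which to test them. Each has its own subsection.

### 2.1. Filters.

Throughout, $B(x,r)$ is a closed ball, $B_R=B(0,R)$, and
$$\chi_R(x)=\min\{1,\max\{0,R-\|x\|\}\}$$
is a cutoff that equals 1 on $B_{R-1}$ and 0 outside $B_R$.

**Axioms.** An *image* is a uniformly continuous function $f:\mathbb R^n\to[0,1]$. A *filter* assigns to each image $f$ a function $Tf:\mathbb R^n\to[0,1]$, subject to four conditions.

- (F1) $T$ commutes with the translations of $\mathbb R^n$.
- (F2) If $f\le g$, then $Tf\le Tg$.
- (F3) If $f$ is constant, then $Tf=f$.
- (F4) If images $f_k$ converge to an image $f$ uniformly on compact sets, then $Tf_k\to Tf$ pointwise.

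Applying (F4) to $f_k(\cdot+x_k)$, we get $Tf_k(x_k)\to Tf(x)$ whenever $x_k\to x$. Hence $Tf$ is continuous, and the convergence in (F4) is uniform on compact sets.

The *dual* filter, $T^*f=1-T(1-f)$, exchanges the roles of maxima and minima. We say that $T$ *conserves mass* if $\int Tf=\int f$ for all images with compact support. The distance of $T$ from the translations is
$$d(T)=\inf_{v\in\mathbb R^n}\ \sup_{f,\,x}\ |Tf(x+v)-f(x)|\ \le\ 1 .$$

**Examples.** Convolution with any probability measure is a mass-conserving filter. Medians, erosions, and dilations over a ball are filters. So are the solution operators of the usual degenerate parabolic equations with a comparison principle, including level set mean curvature flow [12, 14]. For these, (F4) follows by squeezing $f_k$ between the functions $f\pm(\varepsilon+1-\chi_R)$ and using the stability of viscosity solutions.

**Plateaus.** A filter nearly preserves the value in the middle of a large flat region.

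**Lemma** (Plateau Lemma). *For every filter $T$ and every $\varepsilon>0$, there is a radius $r=r(\varepsilon)$ such that, for all images $f$ and points $x$,*
$$\min_{B(x,r)}f-\varepsilon\ \le\ Tf(x)\ \le\ \max_{B(x,r)}f+\varepsilon .$$

*Proof.* Subdivide $[0,1]$ by finitely many levels, including 0 and 1, with gaps at most $\varepsilon/2$. By (F3) and (F4), there is an $r$ such that $T(c\chi_r)(0)$ and $T^*(c\chi_r)(0)$ are at least $c-\varepsilon/2$ for each of these levels $c$. If $c$ is the largest level not exceeding the minimum of $f$ on $B(x,r)$, then $f(\cdot+x)\ge c\chi_r$. This gives the first inequality, and the second is its dual. $\square$

### 2.2. Hills and Ghosts.

Our test functions have a single mode, but their supports may have complicated shapes.

**Hills.** A *smooth ball* is a set $D\subset\mathbb R^n$ with a diffeomorphism $\phi:D\to B_1$. A *hill* is an image that equals $\psi(\|\phi(x)\|^2)$ on a smooth ball and vanishes outside it. Here $\psi:[0,1]\to[0,1]$ is smooth, has negative derivative on $[0,1)$, and vanishes to infinite order at 1. A hill is thus smooth, and its only critical point with positive value is a non-degenerate maximum.

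We build hills around two kinds of compact sets. A *chain* is a finite union of disjoint balls with collinear centers, together with the segment that connects the centers. A *star* is a finite union of disjoint balls, each joined to a common point outside the balls by a smooth embedded arc. The arcs leave this point along distinct rays, are otherwise disjoint, and meet the balls transversally and only at their endpoints.

Thickening a chain or a star gives a boundary connected sum of balls, which is a smooth ball. Choosing $\psi$ nearly constant except close to 1, we obtain the following.

- (H) Let $Z$ be a chain or a star, or the image of one under a diffeomorphism of $\mathbb R^n$. For every neighborhood $U$ of $Z$ and all $0<\varepsilon<c\le1$, there is a hill $h\le c$ with support in $U$ and $h\ge c-\varepsilon$ on $Z$.

**Ghost persistence.** We say that a continuous function $g$ *has $m$ modes of persistence $\delta>0$* if there are pairwise disjoint, non-empty, bounded open sets $U_1,\dots,U_m$ with
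$$\sup_{U_i}g\ \ge\ \max_{\partial U_i}g+\delta\qquad\text{for all } i .$$
Each $U_i$ then contains a local maximum from which one must descend by at least $\delta$ to reach a higher point. This is persistence at least $\delta$ in the sense of [11]. If $g\ge0$ and the sets $\{g\ge c\}$ are connected for all $c>0$, then $g$ does not have two modes of positive persistence.

Let $\gamma(T)$ be the supremum of all $\delta>0$ with the following property: for every $m$, there is a hill $h$ such that $Th$ has $m$ modes of persistence $\delta$. We set $\gamma(T)=0$ if there is no such $\delta$. The *ghost persistence* of $T$ is
$$\bar\gamma(T)=\max\{\gamma(T),\gamma(T^*)\}.$$
Note that $\bar\gamma(T)=0$ is a weak demand. It allows new extrema, as long as their number is bounded at each positive level of persistence. Appendix A shows that the hills in the definition can be approximated by unimodal sums of identical Gaussian kernels.

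Changing a function by at most $\eta$ changes the persistence of its modes by at most $2\eta$. Since a hill has only one mode and $d(T^*)=d(T)$, we have
$$\bar\gamma(T)\ \le\ 2d(T).\tag{1}$$

**Filters without ghosts.** Four known examples mark the limits of what we can hope to prove. In each, the superlevel sets of the filtered hill are connected.

- (a) For $n=1$, Gaussian convolution conserves mass and has $\bar\gamma=0$.
- (b) For $n=2$, level set curvature flow has $\bar\gamma=0$. It is self-dual, and each contour of a hill remains a simple closed curve until it vanishes [12, 15].
- (c) For every $n$, the dilation $Tf(x)=\max_{B(x,1)}f$ has $\gamma(T)=0$; compare [18].
- (d) For $n\ge2$, let $Tf(x)$ be the supremum of $\min_Cf$ over all paths $C$ that contain $x$ and have diameter at least 1; compare [4, 24]. This value depends only on the restriction of $f$ to $B(x,1)$, and $T$ is a filter. It truncates a hill $h$ at some height and fixes $1-h$, so $\bar\gamma=0$.

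## 3. ANALYSIS

We first prove that a filter with small ghost persistence preserves thin ridges and valleys, up to a displacement. We then draw conclusions for mass-conserving filters, for the plane, and for higher dimensions, and collect them in the Main Theorem. The last subsection treats evolution equations. From now on $n\ge2$, and we write $\gamma=\gamma(T)$ and $\bar\gamma=\bar\gamma(T)$.

### 3.1. Ridges and Valleys.

Choose any orthonormal coordinates, and write points as $(s,z)\in\mathbb R\times\mathbb R^{n-1}$.

**Survival of ridges.** If a filter breaks a ridge, we can use many copies of this ridge to connect many plateaus. The following lemma is the contrapositive. It is important that the point it provides does not depend on the image.

**Lemma** (Ridge Lemma). *Let $\Gamma$ be the graph of a continuous map $\alpha:\mathbb R\to\mathbb R^{n-1}$, and let $0<c\le1$. Every hyperplane $\{s\}\times\mathbb R^{n-1}$ contains a point $y$ such that $Tf(y)\ge c-\gamma$ for all images with $f\ge c$ on $\Gamma$.*

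*Proof.* We may assume that $c>\gamma$ and that the hyperplane is $H=\{s=0\}$. Let $r_0=r\big(\frac{c-\gamma}2\big)$, and let $K=H\cap B_M$, where $M=r_0+2+\max_{|s|\le r_0}\|\alpha(s)\|$.

Suppose the claim fails. Then each $y\in K$ has an image $f_y$ with $f_y\ge c$ on $\Gamma$ and $Tf_y<c-\gamma$ in a neighborhood of $y$. Finitely many of these neighborhoods cover $K$. The minimum $g$ of the corresponding images satisfies $g\ge c$ on $\Gamma$ and $Tg<c-\gamma$ on $K$. The images
$$g_R=\max\big\{\min\{1,\,g+\tfrac1R\},\ 1-\chi_R\big\}$$
converge to $g$ uniformly on compact sets. We can therefore fix $R>r_0$ and $0<\varepsilon\le\frac{c-\gamma}6$ such that $Tg_R\le c-\gamma-3\varepsilon$ on $K$. By uniform continuity, there is $0<\eta<1$ such that $g_R\ge c$ within distance $2\eta$ of $\Gamma$.

Next we repeat the middle piece of $\Gamma$ periodically. Set $r=r(\varepsilon)$ and $L=2(R+r+1)$. Let $\tilde\alpha$ be a smooth map of period $L$ that is within $\eta$ of $\alpha$ on $[-R,R]$ and vanishes on $[R+1,L-R-1]$. Define the open set
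$$U=\{(s,z): \operatorname{dist}(s,L\mathbb Z)>R\ \text{ or }\ \|z-\tilde\alpha(s)\|<\eta\}.$$
Let $h\le c$ be any image with support in $U$. Then $h\le g_R$, so $Th\le c-\gamma-3\varepsilon$ on $K$. For $y\in H\setminus K$, the image $h$ vanishes on $B(y,r_0)$, so $Th(y)\le\frac{c-\gamma}2\le c-\gamma-3\varepsilon$. Since $U$ is periodic, we conclude that
$$Th\le c-\gamma-3\varepsilon\quad\text{on every hyperplane } s=jL,\ j\in\mathbb Z.\tag{2}$$
The same bound holds at all points farther than $r_0$ from the support of $h$.

Given $m$, take the chain of balls with radius $r$ and centers $y_j=((j+\frac12)L,0)$, for $1\le j\le m$. The shear $(s,z)\mapsto(s,z+\tilde\alpha(s))$ fixes the balls and maps the chain into $U$. By (H), there is a hill $h\le c$ with support in $U$ that is at least $c-\varepsilon$ on the balls. The Plateau Lemma gives $Th(y_j)\ge c-2\varepsilon$.

Intersect the slabs $jL<s<(j+1)L$ with a sufficiently large open ball. By (2), the resulting sets show that $Th$ has $m$ modes of persistence $\gamma+\varepsilon$. Since $\varepsilon$ does not depend on $m$, this contradicts the definition of $\gamma$. $\square$

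**Ridge lines and valley lines.** A *direction* $\theta$ is a line through the origin. Apply the Ridge Lemma to $\Gamma=\theta$, and call the line $P(\theta,c)=y+\theta$ the *ridge line* of direction $\theta$ and level $c$. If there is a choice, we fix one. By (F1), all $x\in\mathbb R^n$ and $p\in P(\theta,c)$ satisfy
$$f\ge c\ \text{ on } x+\theta\quad\Longrightarrow\quad Tf(x+p)\ge c-\gamma .\tag{3}$$
For $0\le b<1$, the *valley line* $Q(\theta,b)$ is the ridge line of $T^*$ at level $1-b$. All $q\in Q(\theta,b)$ satisfy
$$f\le b\ \text{ on } x+\theta\quad\Longrightarrow\quad Tf(x+q)\le b+\gamma(T^*).\tag{4}$$

**Lemma** (Crossing Lemma). *If $c-b>2\bar\gamma$, then $P(\theta,c)$ intersects $Q(\theta',b)$ for all directions $\theta$ and $\theta'$. In particular, $P(\theta,c)=Q(\theta,b)$.*

*Proof.* Write $P$ and $Q$ for the two lines. If they are disjoint, then the lines $-P$ and $-Q$ have positive distance, so some image $f$ equals $c$ on $-P$ and $b$ on $-Q$. Taking $x=-p$ in (3) and $x=-q$ in (4), we get $c-\bar\gamma\le Tf(0)\le b+\bar\gamma$, a contradiction. $\square$

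### 3.2. Conservation of Mass.

In this subsection, $T$ conserves mass. We show that its ridge lines are concurrent, and then pass from lines to arbitrary shapes.

**Three families of stripes.** If ridges of different directions were displaced inconsistently, the filter could close the holes in a pattern of stripes, which would create mass.

**Lemma** (Concurrency Lemma). *If $T$ conserves mass and $12\gamma<c\le1$, then all ridge lines of level $c$ pass through one point, $v(c)$.*

*Proof.* Suppose not. Lines of different directions share at most one point, so three of the ridge lines, $p_i+\theta_i$ for $i=1,2,3$, have no common point. The linear system that describes such a point is inconsistent. Hence there are vectors $\xi_i\perp\theta_i$ with
$$\xi_1+\xi_2+\xi_3=0,\qquad \sum_i\langle\xi_i,p_i\rangle=\tfrac12 .$$
Fix $0<\beta<\frac16$ and a continuous function $\omega:[0,\frac12]\to[0,c]$ that equals 0 on $[0,\beta]$ and $c$ on $[\frac16,\frac12]$. For $a\in(\mathbb R/\mathbb Z)^3$ with $a_1+a_2+a_3=0$, define the image
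$$f_a(x)=\omega\Big(\max_i\ \operatorname{dist}\big(\langle\xi_i,x\rangle+a_i,\ \mathbb Z\big)\Big).$$
For every $x$, the three numbers $\langle\xi_i,x-p_i\rangle+a_i$ add up to $\frac12$ modulo 1. One of them therefore has distance at least $\frac16$ from $\mathbb Z$. For this index, $f_a=c$ on the line $x-p_i+\theta_i$. By (3), we have $Tf_a\ge c-\gamma$ everywhere.

Now choose $a$ uniformly at random. The distribution of $f_a$ is invariant under translations. The hexagon $|a_1|,|a_2|,|a_1+a_2|\le\beta$ has area $3\beta^2$, so $\mathbb E f_a(x)\le c(1-3\beta^2)$. For $\|x\|\le R-\rho$, we have $\chi_R\ge\chi_\rho(\cdot-x)$. Using (F1), (F2), and the conservation of mass, we get
$$\operatorname{vol}(B_{R-\rho})\cdot\mathbb E\,T(f_a\chi_\rho)(0)\ \le\ \mathbb E\int T(f_a\chi_R)\ =\ \mathbb E\int f_a\chi_R\ \le\ \operatorname{vol}(B_R)\cdot c(1-3\beta^2).$$
Divide by $\operatorname{vol}(B_R)$, let $R\to\infty$, and then let $\rho\to\infty$. By (F4) and bounded convergence, $c-\gamma\le c(1-3\beta^2)$. As $\beta\to\frac16$, this gives $c\le12\gamma$, a contradiction. $\square$

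**Covering by lines.** As observed in [7], order and mass together control differences in $L^1$. In our setting, if $f\le g$ are images that agree outside a bounded set, then
$$\int(Tg-Tf)\ \le\ \int(g-f).\tag{5}$$
Indeed, equality holds for $f\chi_R$ and $g\chi_R$, and (5) follows from (F4) and Fatou's lemma. Applying (5) to $1-g\le1-f$, we see that it also holds for $T^*$.

We will use (5) to add many thin ridges to an image at almost no cost. The tool is the following theorem of Davies [9]: *every measurable set $A\subset\mathbb R^2$ of finite area is contained in a union of straight lines, $E_0$, such that $E_0\setminus A$ has measure zero.* We need this consequence.

- (D) For every closed cube $A\subset\mathbb R^n$ and all $R,\varepsilon>0$, there is a closed set $E\supset A$ that is a union of lines and satisfies $\operatorname{vol}((E\setminus A)\cap B_R)<\varepsilon$.

To see this for $n=2$, take an open set $U\supset E_0$ such that $U\setminus A$ has area less than $\varepsilon$. Each line in $E_0$ is the center line of a closed strip of positive width that avoids the compact set $B_R\setminus U$. Finitely many of these strips cover $A$, and we let $E$ be their union. For $n>2$, we take the product of a planar solution with an $(n-2)$-dimensional cube.

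**Lemma** (Covering Lemma). *Let $T$ be a filter that satisfies (5) and whose ridge lines of level $c$ all pass through $v$. If $f\ge c$ on a closed cube $A$, then $Tf\ge c-\gamma$ on $A+v$.*

*Proof.* Fix $R$ and set $f_R=\max\{f,1-\chi_R\}$. Given $\varepsilon$, take $E$ as in (D) and define
$$g=\max\big\{f_R,\ c\,(1-k\operatorname{dist}(\cdot,E))\big\}.$$
The difference $g-f_R$ vanishes on $A$ and outside $B_R$, and it tends to zero off $E$ as $k\to\infty$. For large $k$, its integral is thus less than $\varepsilon$.

Every point of $A$ lies on a line along which $g\ge c$. Hence (3) gives $Tg\ge c-\gamma$ on $A+v$, and (5) gives
$$\int_{A+v}\max\{0,\ c-\gamma-Tf_R\}\ \le\ \int(Tg-Tf_R)\ <\ \varepsilon .$$
The left side does not depend on $\varepsilon$, and $Tf_R$ is continuous. So $Tf_R\ge c-\gamma$ on $A+v$. We finish by letting $R\to\infty$. $\square$

**Rigidity.** We now combine the last three lemmas.

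**Lemma** (Mass Lemma). *Let $T$ conserve mass. If $\gamma=0$, then $T$ is a translation. If $\bar\gamma<\frac1{12}$, then $d(T)\le2\bar\gamma$.*

*Proof.* Let $\gamma=0$, so that $v(c)$ exists for all $0<c\le1$. Suppose $v(c)\ne v(1)$. Take a cube $A$ for which $A+v(c)$ and $A+v(1)$ are disjoint, and a compactly supported image $f$ that equals 1 on $A$ and has mass less than $(1+c)\operatorname{vol}(A)$. By the Covering Lemma, $Tf$ has mass at least $(1+c)\operatorname{vol}(A)$, which is impossible.

Thus $v=v(c)$ does not depend on $c$. Applying the Covering Lemma to small cubes around $x$ and levels $c<f(x)$, we get $Tf(x+v)\ge f(x)$. Conservation of mass forces equality for images with compact support, and (F4) extends the equality to all images.

Now let $\bar\gamma<\frac1{12}$ and $v=v(1)$. By the Crossing Lemma, $Q(\theta,b)=P(\theta,1)$ for $b<1-2\bar\gamma$, and $P(\theta,c)=Q(\theta,0)$ for $c>2\bar\gamma$. So all ridge lines of $T$ and of $T^*$ with level above $2\bar\gamma$ pass through $v$. If $f(x)>2\bar\gamma$, the Covering Lemma gives $Tf(x+v)\ge f(x)-\bar\gamma$. Otherwise, $Tf(x+v)\ge0\ge f(x)-2\bar\gamma$. The same argument for $T^*$ gives $Tf(x+v)\le f(x)+2\bar\gamma$. $\square$

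### 3.3. Contours in the Plane.

We no longer assume conservation of mass. Example (b) shows that planar contours may then move. However, a contour is both a ridge and a valley in the sense of the Ridge Lemma, and this ties its motion to its shape.

**Lemma** (Contour Lemma). *Let $n=2$, and let $\Gamma$ be the graph of a uniformly continuous function $\alpha:\mathbb R\to\mathbb R$. Every vertical line contains a point $y$ such that all images $f$ satisfy*
$$\inf_\Gamma f-2\bar\gamma\ \le\ Tf(y)\ \le\ \sup_\Gamma f+2\bar\gamma .$$

*Proof.* We may assume $\bar\gamma<\frac12$. On the given vertical line, let $p_c$ be the point that the Ridge Lemma provides for $T$ at level $c$, and let $q_b$ be the one for $T^*$ at level $1-b$.

We claim that $p_c=q_b$ whenever $c-b>2\bar\gamma$. Otherwise, $p_c-q_b=(0,\lambda)$ with $\lambda\ne0$. There is an image of the form $f(s,z)=\omega(z-\alpha(s))$ that equals $c$ on $\Gamma$ and $b$ on $\Gamma+(0,\lambda)$. It satisfies $c-\bar\gamma\le Tf(p_c)\le b+\bar\gamma$, a contradiction.

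The point $y=p_1=q_0$ therefore equals $p_c$ for all $c>2\bar\gamma$, and it equals $q_b$ for all $b<1-2\bar\gamma$. Take $c=\inf_\Gamma f$ and $b=\sup_\Gamma f$. Each claimed inequality follows from the Ridge Lemma if its level lies in the stated range, and it is trivial otherwise. $\square$

### 3.4. Three and More Dimensions.

For $n\ge3$, a straight valley can pass arbitrarily close to a curved ridge without meeting it. Such valleys hold the ridge in place.

**A common displacement.** Assume $n\ge3$ and $\bar\gamma<\frac12$. By the Crossing Lemma, the lines $P(\theta,1)=Q(\theta,0)$ intersect pairwise. If three of them formed a triangle, then all others would lie in its plane. This is impossible because all directions occur. Hence the lines pass through a common point $v$.

Define the filter $Sf(x)=Tf(x+v)$, and note that $\gamma(S)=\gamma(T)$ and $\gamma(S^*)=\gamma(T^*)$. By (3) and (4),
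$$f=0\ \text{ on some line through } x\quad\Longrightarrow\quad Sf(x)\le\bar\gamma\ \text{ and }\ S^*f(x)\le\bar\gamma .\tag{6}$$

**Narrow peaks and pits.** For $\rho>0$, let $f^-_\rho(x)$ be the supremum of all $c\ge0$ such that $x$ lies in a component of $\{f>c\}$ that contains a ball of radius $\rho$. We set $f^-_\rho(x)=0$ if there is no such $c$, and we define $f^+_\rho=1-(1-f)^-_\rho$. In mathematical morphology, these are the opening and the closing by reconstruction [24].

We have $f_\rho^-\le f\le f_\rho^+$. The first function cuts off each peak at the height at which it becomes too narrow to hold the ball, and the second fills the pits in the same way. A component that holds the ball anywhere is kept whole, with all its wrinkles and thin branches.

**Lemma** (Star Lemma). *Let $n\ge3$ and $\bar\gamma<\frac12$. For every $\delta>\bar\gamma$, there is a radius $\rho$ such that $f^-_\rho-2\delta\le Sf\le f^+_\rho+2\delta$ for all images $f$.*

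*Proof.* By duality, and because both bounds weaken as $\rho$ grows, it suffices to prove the first inequality. Set $\varepsilon=(\delta-\bar\gamma)/3$. Choose $m$ such that $S$ turns no hill into a function with $m$ modes of persistence $\bar\gamma+\varepsilon$. Let $r=r(\varepsilon)$ be the radius of the Plateau Lemma for $S$, and set $\rho=3mr$.

Suppose the inequality fails at $x$. Then there is a level $c>Sf(x)+2\delta$ such that $x$ lies in a component $A$ of $\{f>c\}$ that contains a ball of radius $\rho$. Inside this ball, place $m+1$ disjoint balls of radius $r$ with collinear centers, and keep $m$ that do not contain $x$. Removing them from $A$ leaves a connected open set, so we can join each of them to $x$ by a smooth arc. Since $n\ge3$, a small perturbation makes the arcs embedded and disjoint except at $x$. We obtain a star $Z\subset A$.

We claim that every point $y\notin Z$ lies on a line that misses $Z$. The hyperplane through $y$ orthogonal to the line of centers meets at most one of the balls. It has dimension at least 2, so it contains a line through $y$ that misses all balls. All nearby lines through $y$ miss them too. Among these, the ones that meet an arc have measure zero, because their directions lie on finitely many smooth curves in a space of dimension $n-1\ge2$. This proves the claim.

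Let $O$ be a small open ball around $x$, disjoint from the $m$ balls, on which $Sf<c-\delta$. Outside $O$, the $m$ arms of the star are disjoint compact sets. Enclose them in disjoint bounded open sets $U_1,\dots,U_m$. The compact set
$$C=(\partial U_1\cup\dots\cup\partial U_m)\setminus O$$
is disjoint from $Z$. By the claim, and by compactness applied to parallel lines, there is $\eta>0$ such that every point of $C$ lies on a line at distance more than $\eta$ from $Z$.

By (H), there is a hill $h\le c$ with $h\ge c-\varepsilon$ on $Z$, whose support lies in $A$ and within distance $\eta$ of $Z$. We estimate $Sh$ in three places.

- On $C$, we have $Sh\le\bar\gamma<c-\delta$, by (6) and $c>2\delta$.
- On $O$, we have $Sh\le Sf<c-\delta$, because $h\le f$.
- At the centers of the $m$ balls, we have $Sh\ge c-2\varepsilon$, by the Plateau Lemma.

The sets $U_i$ thus show that $Sh$ has $m$ modes of persistence $\delta-2\varepsilon=\bar\gamma+\varepsilon$. This contradicts the choice of $m$. $\square$

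**Summary.** The following theorem gathers what we have proved.

**Main Theorem.** *Let $n\ge2$, and let $T$ be a filter on $\mathbb R^n$, as defined by (F1) to (F4), with ghost persistence $\bar\gamma$.*

1. *If $T$ conserves mass, then $\frac1{12}d(T)\le\bar\gamma\le2d(T)$. If, moreover, $T$ is not a translation, then there is $\delta>0$ such that, for every $m$, it turns some hill into a function with $m$ modes of persistence $\delta$.*
2. *If $n=2$, then for every graph $\Gamma$ of a uniformly continuous function, there is a graph $\Gamma'$ over the same axis such that $|Tf-c|\le2\bar\gamma$ on $\Gamma'$ whenever an image $f$ has a constant value $c$ on $\Gamma$.*
3. *If $n\ge3$, then there are a vector $v$ and, for every $\delta>\bar\gamma$, a radius $\rho$, such that all images satisfy*
$$f^-_\rho(x)-2\delta\ \le\ Tf(x+v)\ \le\ f^+_\rho(x)+2\delta .$$
*If $f$ has no local extrema, then $|Tf(x+v)-f(x)|\le2\bar\gamma$ for all $x$.*

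*Proof.* Case 1 follows from (1), the Mass Lemma, and $d(T)\le1$. Case 2 follows from the Contour Lemma. The first claim of Case 3 is trivial for $\bar\gamma\ge\frac12$, and it is the Star Lemma otherwise.

If $f$ has no local maximum, then every component of $\{f>c\}$ is unbounded. For $g=\max\{f,1-\chi_R\}$, it therefore lies in the component of $\{g>c\}$ that contains the exterior of $B_R$. Hence $g^-_\rho\ge f$ for all $\rho$, which gives $Tg(x+v)\ge f(x)-2\bar\gamma$. Letting $R\to\infty$, we get the same bound for $Tf(x+v)$. The upper bound is dual. $\square$

Example (a) shows that Case 1 fails on the line, and example (b) shows that Case 3 fails in the plane. By example (c), Case 3 must take minima into account as well as maxima. By example (d), its exception for narrow peaks cannot be removed.

### 3.5. Evolution Equations.

We apply the Main Theorem to scale spaces governed by an equation $\partial_tu=F(u,\nabla u,\nabla^2u)$.

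**Generators.** Let $F(a,p,X)$ be defined for $0<a<1$, non-zero vectors $p$, and symmetric matrices $X$. Assume that $F$ is continuous, and non-decreasing in $X$. Following [1], we say that $F$ *generates* a family of filters $T_t$, $t>0$, if
$$T_tf(x)=f(x)+t\,F\big(f(x),\nabla f(x),\nabla^2f(x)\big)+o(t)\tag{7}$$
as $t\to0$, for every smooth image with bounded derivatives and every point with $\nabla f(x)\ne0$. In the plane, write $\nu=p/\|p\|$ and $\kappa=\langle X\tau,\tau\rangle/\|p\|$, where $\tau$ is a unit vector orthogonal to $p$. These are the normal and the signed curvature of the contour.

**Corollary** (Equation Corollary). *Let $F$ generate filters $T_t$ with $\liminf_{t\to0}\bar\gamma(T_t)/t=0$.*

1. *If $n=2$, then $F(a,p,X)=\|p\|\,G(\nu,\kappa)$ for a function with $G(-\nu,-\kappa)=-G(\nu,\kappa)$.*
2. *If $n\ge3$, then $F(a,p,X)=-\langle w,p\rangle$ for a constant vector $w$.*

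*Proof.* Let $t\to0$ along a sequence for which $\bar\gamma(T_t)=o(t)$. By a *profile* we mean a smooth function $\omega:\mathbb R\to(0,1)$ with bounded derivatives and nowhere vanishing $\omega'$.

Let $n=2$. Choose orthonormal coordinates $(s,z)$, a number $k$, and a smooth, compactly supported $\alpha$ with $\alpha(0)=\alpha'(0)=0$ and $\alpha''(0)=-k$. Let $(0,\lambda_t)$ be the point that the Contour Lemma provides for $T_t$ on the line $s=0$. For a profile $\omega$, set $f(s,z)=\omega(z-\alpha(s))$. The translate $f(s,z-\lambda_t)$ is constant on the graph of $\alpha$, so
$$T_tf(0)=\omega(-\lambda_t)+o(t).$$
Comparing with (7), we see that $\lambda_t/t$ has a limit $\lambda$, which does not depend on $\omega$. It follows that
$$F\big(\omega(0),\ \omega'(0)e_2,\ \operatorname{diag}(k\,\omega'(0),\,\omega''(0))\big)=-\lambda\,\omega'(0)$$
for all profiles, increasing or decreasing. This proves the claim for matrices that are diagonal in the frame $\tau,\nu$.

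The mixed entry is removed as in [1]. For every $\eta>0$ and sufficiently large $M$, the matrix $X$ lies between $\operatorname{diag}(X_{11}-\eta,-M)$ and $\operatorname{diag}(X_{11}+\eta,M)$. Monotonicity and continuity of $F$ now give the claim for all $X$.

Let $n\ge3$. Given $(a,p,X)$, take a smooth, compactly supported $\zeta$ that equals 1 near the origin, and a profile with $\omega(s)=a+s$ near 0. For small $\eta>0$, the image
$$f(x)=\omega\big(\langle p,x\rangle+\tfrac12\zeta(x/\eta)\langle Xx,x\rangle\big)$$
has no critical points, and its value, gradient, and Hessian at the origin are $a$, $p$, and $X$. The Main Theorem gives vectors $v_t$, independent of $f$, with $T_tf(0)=f(-v_t)+o(t)$. Taking $X=0$ and coordinate vectors for $p$, we see from (7) that $v_t/t$ has a limit $w$. For general $(a,p,X)$, equation (7) then gives $F(a,p,X)=-\langle w,p\rangle$. $\square$

**Consequences.** Every other equation in this class creates arbitrarily many extrema, with persistence at least a constant times $t$, for all small $t$. For $n\ge3$, this includes every motion of the level surfaces whose speed depends on their principal curvatures.

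For $n=2$, suppose in addition that $F$ is invariant under rotations and affine in $X$. Then $G$ is a non-negative multiple of $\kappa$. Together with example (b), this identifies curvature flow, up to its speed, as the only non-trivial isotropic quasilinear equation in the class with zero ghost persistence. Invariance under changes of contrast is an axiom in [1]. For the generator, we obtain it here as a conclusion.

## 4. DISCUSSION

The warning in [10] is addressed to users of Gaussian kernels. Our results show that no other choice removes the risk, as long as we stay with filters in the sense of (F1) to (F4). Diffusion without ghost modes exists only on the line. In the plane, we may still smooth contours if we give up the conservation of mass. From three dimensions on, a filter that avoids ghost maxima and minima is confined to narrow peaks and pits, which is where connected operators and topological simplification act [4, 11, 24].

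The results have limits. They concern continuous inputs rather than point masses, and they are worst-case statements that place no bound on the size or the steepness of the hills. They also depend on the preservation of order. For a Gaussian kernel $g$ and small $\eta>0$, the warp $Tf(x)=f\big(x+\eta\,(f*g)(x)\,e_1\big)$ satisfies the other three axioms and creates no extrema, yet it violates Case 3 of the Main Theorem.

Several questions remain. Does every planar equation allowed by the Equation Corollary have zero ghost persistence? We have proved only that the condition is necessary. Does the Contour Lemma extend to large closed contours? How many ghost modes must a filter create from hills of bounded size and slope? An answer for mass-conserving filters may call for quantitative Kakeya estimates. Finally, our arguments rely on straight lines and translations, and we do not know what replaces them on a curved manifold.

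## APPENDIX A

We show that every hill is a uniform limit of images that are finite sums of identical isotropic Gaussian kernels and have exactly one critical point in $\mathbb R^n$. By (F4), it follows that for every $0<\delta<\gamma(T)$ and every $m$, the filter $T$ turns some such sum into a function with $m$ modes of persistence $\delta$.

**Adding a tail.** Let $h=\psi(\|\phi\|^2)$ be a hill. Composing $\phi$ with a reflection, we may assume that it preserves orientation. The disk theorem states that two orientation-preserving embeddings of $B_1$ in $\mathbb R^n$ differ by a compactly supported diffeomorphism [17, Chapter 8]. Hence $\phi$ extends to a diffeomorphism of $\mathbb R^n$ that is the identity outside a ball $B_R$ containing the support of $h$. Extend $\psi$ by zero, and for small $\eta>0$ set
$$k=(1-2\eta)\,\psi(\|\phi\|^2)+\eta\,e^{-\|\phi\|^2}.$$
This function is at most $1-\eta$, differs from $h$ by at most $3\eta$, and has a single critical point, which is non-degenerate. Outside $B_R$, it is radial with negative radial derivative.

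**Convolving.** Let $B=B_{R+2}$, let $g_\sigma$ be the normalized Gaussian kernel of width $\sigma$, and set $k_\sigma=(k\mathbf 1_B)*g_\sigma$. For small $\sigma$, this function is within $4\eta$ of $h$. As $\sigma\to0$, it converges to $k$ in $C^2(B_{R+1})$, so it eventually has exactly one critical point in this ball, again non-degenerate. For $R+1\le\|x\|\le R+2$, we use
$$\langle\nabla k_\sigma(x),x\rangle=\int_B\langle\nabla k(y),x\rangle\,g_\sigma(x-y)\,dy-\int_{\partial B}k(y)\,\frac{\langle y,x\rangle}{\|y\|}\,g_\sigma(x-y)\,dS(y).$$
The points with $\|x-y\|>\frac12$ contribute $o(1)$, uniformly in $x$. For the other points, $\langle y,x\rangle$ is positive, and $\langle\nabla k(y),x\rangle$ is bounded above by a negative constant. For small $\sigma$, those that lie in $B$ carry at least a third of the mass of $g_\sigma(x-\cdot)$. The right side is therefore negative, and $k_\sigma$ has only one critical point in $B$.

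**Discretizing.** Fix such a $\sigma$, and approximate the measure $k\mathbf 1_B\,dy$ weakly by finitely many equal point masses in $B$. Their convolutions with $g_\sigma$ converge to $k_\sigma$ uniformly, together with two derivatives. Eventually, they are images with exactly one critical point in $B$. They have none outside $B$, because every critical point of such a sum is a convex combination of the centers. Letting $\eta\to0$ completes the argument.
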